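\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{define}[theorem]{Definition}

\def\R{{\mathbb{R}}}
\def\Z{{\mathbb{Z}}}
\def\E{{\mathbb{E}}}
\def\PP{{\mathbb{P}}}
\def\D{{\mathcal{D}}}
\def\M{{\mathcal{M}}}
\def\d{{\mathrm{d}}}
\def\i{{\mathrm{i}}}

\begin{document}

\title{\bf A Sharp Lower Bound for Dimension-Free Differential Forms\\
that Decrease along the Heat Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Cheng and Geng conjectured the inequality $D(m,n)$: the $m$th derivative of the
entropy along the heat flow in $\R^n$ has the sign $(-1)^{m+1}$.
It holds in every dimension for $m\le2$, and Guo, Yuan and Gao proved $D(3,n)$ for $n\le4$
with a procedure that accepts any differential form as input.
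In this paper, we find how far such inequalities extend to all dimensions
when the entropy derivative is replaced by an arbitrary dimension-free form of order $2m\ge2$.
This is an integral $\int pP$, where $P$ is a linear combination, independent of $n$,
of complete contractions of the tensors $\nabla^kp/p$ with $2m$ derivatives in all.
We prove that if a nonzero form of this kind is nonincreasing along every heat flow
in every dimension, then its value at the standard Gaussian density on $\R^n$ is a polynomial
in $n$ of degree at least $\lceil m/2\rceil$. The bound is attained for every $m$.
We deduce that, up to constant factors, exactly two of these nonincreasing forms are additive
over independent vectors: the Fisher information and $\int(\Delta p)^2/p$.
We also show that no nonzero dimension-free form is convex in time along all these flows.
\end{abstract}

\section{Introduction}

Shannon's entropy power inequality~\cite{Shannon} can be strengthened when one of the two
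summands is Gaussian, as Costa discovered~\cite{Costa}.

Let $X$ be a random vector in $\R^n$ with an arbitrary law $\mu$, and let $X_t=X+Z_t$, where
$Z_t\sim N(0,tI_n)$ is independent of $X$.
Write $\gamma_t^n$, or $\gamma_t$, for the density of $Z_t$.
The density $p_t=\mu*\gamma_t$ of $X_t$ solves the {\em heat equation} $\partial_tp_t=\frac12\Delta p_t$.
The {\em differential entropy} $H(X_t)=-\int p_t\log p_t$ and the {\em Fisher information} $I$ are related by
\[
\frac{\d}{\d t}H(X_t)=\frac12 I(p_t),\qquad I(f)=\int\frac{|\nabla f|^2}{f}\,\d x,
\]
and we use this formula to define the derivatives of $H(X_t)$ when the entropy is infinite.
Costa's theorem says that $e^{2H(X_t)/n}$ is concave in $t$.
In connection with a question of McKean~\cite{McKean}, Cheng and Geng~\cite{CG} conjectured
\[
D(m,n):\quad(-1)^{m+1}\frac{\d^m}{\d t^m}H(X_t)\ge0 .
\]

The cases $m=1,2$ hold for all $n$~\cite{Costa,Villani}, and $D(3,1)$, $D(4,1)$ were proved in~\cite{CG}.
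Guo, Yuan and Gao~\cite{GYG} obtained $D(3,n)$ for $n=2,3,4$ by semidefinite programming.
Recently, Gu and Sellke~\cite{GS} disproved $D(5,1)$.
Zou, Fan, Gao and Wang showed that $I(p_t)$ need not be log-convex when $n\ge2$~\cite{ZFGW1},
and gave explicit log-concave counterexamples to $D(m,n)$ for large $m$~\cite{ZFGW2}.

These counterexamples concern the entropy only. The procedure of~\cite{GYG} is more general:
its input is any {\em differential form}, that is, any polynomial in $p_t$ and its derivatives with
the right homogeneity. It proves Costa's inequality for all $n$ with a single
finite certificate, whereas $D(3,n)$ is treated one dimension at a time.
One may therefore hope that a different input gives substitutes for $D(3,n),D(4,n),\ldots$
that hold for all $n$. To make this question precise, we keep the summation structure of the entropy derivatives
in~\cite[Lemma 2.1]{GYG} and allow arbitrary coefficients.

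\begin{define}\label{def}
Let $m\ge1$. Split the list $(a_1,a_1,\ldots,a_m,a_m)$ into nonempty sublists $S_1,\ldots,S_r$,
and let $\partial_{S}$ be the partial derivative in the coordinates listed in $S$. The expression
\[
\sum_{a_1=1}^n\cdots\sum_{a_m=1}^n\ \prod_{i=1}^r\frac{\partial_{S_i}f}{f}
\]
is a {\em contraction}. A {\em dimension-free form of order $2m$}, or simply a {\em form}, is a functional
$\Phi(f)=\int_{\R^n}fP\,\d x$, defined for all $n$, where $P$ is a real linear combination of such
contractions with coefficients independent of $n$.
It is a {\em Lyapunov form} if $\Phi(p_t)$ is nonincreasing in $t>0$ for every $n$ and every $X$.
It is {\em additive} if $\Phi(f\otimes g)=\Phi(f)+\Phi(g)$ for probability densities $f,g$ in any dimensions.
\end{define}

The domain of $\Phi$ is specified in Section~\ref{sec-pre}, and ``$\Phi=0$'' means that the functional
vanishes in every dimension. By classical invariant theory~\cite{Weyl}, the contractions span all
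$O(n)$-invariant polynomials of total order $2m$ in the ratios $\partial^\alpha f/f$.
We measure the size of a form by its {\em Gaussian value}
\[
G_\Phi(n)=\Phi(\gamma_1^n),
\]
which is a polynomial in $n$ of degree at most $m$.
For example, $2(-1)^{m+1}\frac{\d^m}{\d t^m}H(X_t)$ is an additive form of order $2m$ with Gaussian value $(m-1)!\,n$.
It is a Lyapunov form exactly when $D(m+1,n)$ holds for all $n$.

In this paper, we prove the following lower bound.

\begin{theorem}\label{th-main}
If $\Phi$ is a nonzero Lyapunov form of order $2m$, then $G_\Phi$ has positive leading coefficient and
\[
\deg G_\Phi\ge\lceil m/2\rceil .
\]
For every $m\ge1$, there is a Lyapunov form of order $2m$ for which equality holds.
\end{theorem}

Neither additivity nor convexity is assumed in Theorem~\ref{th-main}. For additive forms, it leads to a complete list. Put
\[
K(f)=\int\frac{(\Delta f)^2}{f}\,\d x,\qquad B(f)=\int\frac{|\nabla f|^2\Delta f}{f^2}\,\d x .
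\]

\begin{theorem}\label{th-add}
The nonzero additive Lyapunov forms are exactly the positive multiples of $I$ and the positive multiples of $K$.
\end{theorem}

The forms $I$ and $4K$ are the Fisher informations of $p_t(x-v)$ with respect to the location $v$ and the time $t$.
Theorem~\ref{th-add} says that $D(3,n)$ has, up to a factor, just one additive substitute that is valid in every dimension.
In particular,
\begin{equation}\label{eq-repair}
\frac{\d^3}{\d t^3}H(X_t)+\beta\,\frac{\d}{\d t}B(p_t)\ge0\ \hbox{ for all $n$, $X$, $t$}
\quad\Longleftrightarrow\quad \beta=-\frac14 .
\end{equation}
For $m\ge4$, $D(m,n)$ has no such substitute.
The next result shows that the alternation of signs cannot be rescued even if additivity is given up.

\begin{theorem}\label{th-convex}
If $\Phi$ is a form such that $\Phi(p_t)$ is convex in $t>0$ for every $n$ and every $X$, then $\Phi=0$.
\end{theorem}

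\begin{table}[ht]
\centering
\begin{tabular}{lcccccc}
\hline
$m$ & 1 & 2 & 3 & 4 & 5 & $m\ge6$\\
$\deg G_\Phi$ for the $m$th entropy derivative & 1 & 1 & 1 & 1 & 1 & 1\\
Least $\deg G_\Phi$ for a nonzero Lyapunov form & 1 & 1 & 2 & 2 & 3 & $\lceil m/2\rceil$\\
Nonzero additive Lyapunov forms & $cI$ & $cK$ & none & none & none & none\\
\hline
\end{tabular}
\caption{Dimension-free forms of order $2m$}
\label{tab1}
\end{table}

Table~\ref{tab1} compares the entropy derivatives with what a Lyapunov form requires.

The proof of Theorem~\ref{th-main} has three ingredients.
First, a wiretap code in many extra coordinates makes the heat flow forget one bit almost at once.
It follows that either $\Phi$ is convex as a function of the density, or $\Phi$ contains a Lyapunov form of lower order,
to which induction applies.
Second, the first variation of a nonzero convex Lyapunov form cannot vanish at the function $e^{x_1}$.
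Third, this fact and a comparison of Gaussian densities whose variances differ by $n^{-1/2}$
force $G_\Phi(n)\ge cn^{m/2}$.

Several ideas come from earlier work.
Systematic integration by parts and matrix inequalities were used for related problems in~\cite{JM,ZAG,GYG}.
The codes are the usual random codes for the Gaussian wiretap channel~\cite{Wyner,LH},
analysed by threshold decoding and channel resolvability~\cite{HV}.
The minimum mean square error of a good code is known to jump at a critical noise level~\cite{MGS,BS}.
The failure of $D(m,n)$ itself, for $m\ge3$ and large $n$, can be read from that jump,
so we do not claim this special case of Theorem~\ref{th-add} as new.
Our examples for equality are the rotation invariant versions of the functionals $\int(f^{(m)})^2/f$ of
Lions and Toscani~\cite{LT}, whose convexity and monotonicity were studied by Bobkov~\cite{Bobkov}.
Characterizations of the Fisher metric~\cite{Cencov} and of additive divergences~\cite{MPST}
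assume monotonicity under all Markov kernels. Here only the heat flow is available,
and the main work is to extract convexity from it and then to exploit the polynomial structure.

Section~2 contains the basic properties of forms and the examples for equality.
In Section~3, we construct the codes and apply them to Lyapunov forms.
In Section~4, the lower bound is proved for convex forms.
In Section~5, the three theorems are proved, and Section~6 discusses their hypotheses.
Three technical lemmas are proved in Appendix~A.

\section{Dimension-free forms}
In this section, we collect the properties of forms that are needed later and show that the bound $\lceil m/2\rceil$ is attained.

\subsection{Preliminaries}\label{sec-pre}
For a smooth positive function $f$ on $\R^n$, put $h_\alpha=\partial^\alpha f/f$, and call
$h(f)=(h_\alpha)_{1\le|\alpha|\le2m}$ the {\em jet} of $f$. We give $h_\alpha$ the weight $|\alpha|$.
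Then $P$ in Definition~\ref{def} is a polynomial in the jet whose monomials have weight $2m$.
We write $P[f]$ for the function $P(h(f))$.

The domain of a form in dimension $n$ is the set $\D_n$ of smooth positive integrable functions $f$ with
$\int f|h_\alpha|^q<\infty$ for all $\alpha$ and all $q\ge1$.
It is a convex cone, because $|u|^q/v^{q-1}$ is convex in $(u,v)$.
If $f\in\D_n$ and $R$ is a polynomial, then $fR[f]$ and its derivatives are integrable.
Hence we may integrate by parts without boundary terms.
Forms are translation invariant, and
\[
\Phi(cf)=c\,\Phi(f)\quad(c>0),\qquad \Phi(\gamma_t^n)=t^{-m}G_\Phi(n).
\]

The following lemma is proved in Appendix~A. The important point is that the errors are polynomial in $n$.

\begin{lemma}\label{lm-basic}
Let $\Phi$ be a form of order $2m$. There is a constant $C$, depending only on $P$, with the following properties
for all $n$ and $t>0$.
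\begin{enumerate}
\item[\rm(1)] For every $X$, we have $p_t\in\D_n$ and $|\Phi(p_t)|\le(\int p_tP[p_t]^2)^{1/2}\le Cn^mt^{-m}$.
\item[\rm(2)] Let $W$ be a label with finitely many values, with $(X,W)$ independent of $Z_t$, and let $p_t^w$ be the density of
$X_t$ given $W=w$. If $W$ can be guessed from $X_t$ with error probability at most $\varepsilon$, then
\[
\Big|\Phi(p_t)-\sum_w\PP(W=w)\Phi(p_t^w)\Big|\le Cn^mt^{-m}\varepsilon^{1/4}.
\]
\item[\rm(3)] If two laws $\mu,\nu$ have total variation distance $\varepsilon$, then
$|\Phi(\mu*\gamma_t)-\Phi(\nu*\gamma_t)|\le Cn^mt^{-m}\varepsilon^{1/4}$.
\item[\rm(4)] For $f\in\D_n$, we have $\Phi(f*\gamma_t)\to\Phi(f)$ as $t\to0$.
\end{enumerate}
\end{lemma}

By (1), $\Phi(p_t)\to0$ as $t\to\infty$. Together with (4), this shows that
{\em a Lyapunov form is nonnegative on $\D_n$}.

\subsection{Add Gaussian coordinates}
In this subsection and in the induction of Section~\ref{sec-ind}, we also admit the functionals $c\int f$ as forms of order $0$.

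\begin{lemma}\label{lm-exp}
Let $\Phi$ be a form of order $2m$. Then $G_\Phi$ is a polynomial of degree at most $m$, and there are forms
$\Phi_{j,k}$ of order $2(m-k)$ such that, for all $n,N\ge1$, $f\in\D_n$ and $s>0$,
\begin{equation}\label{eq-exp}
\Phi(f\otimes\gamma_s^N)=\Phi(f)+\sum_{1\le j\le k\le m}N^js^{-k}\,\Phi_{j,k}(f).
\end{equation}
\end{lemma}
\begin{proof}
Consider a contraction of $\gamma_s^N$ with $k\ge1$ summation indices.
The integral of one summand against $\gamma_s^N$ is $s^{-k}$ times a number that depends only on which indices are equal.
A pattern with $b$ distinct values occurs $N(N-1)\cdots(N-b+1)$ times.
So the total is $s^{-k}$ times a polynomial in $N$ of degree at most $k$ without constant term.
This proves the first assertion.

In a contraction of $f\otimes\gamma_s^N$, split the range of each index into the first $n$ and the last $N$ coordinates.
If a given set of $k$ indices runs over the last $N$ coordinates, the sum is the product of a
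contraction of $f$ with $m-k$ indices and a contraction of $\gamma_s^N$ with $k$ indices.
Integration gives \eqref{eq-exp}.
\end{proof}

\subsection{Examples for equality}
As in~\cite{GYG}, let $\nabla^{(m)}$ denote $\Delta^j$ if $m=2j$ and $\nabla\Delta^j$ if $m=2j+1$.

\begin{lemma}\label{lm-ex}
The functional $I_m(f)=\int|\nabla^{(m)}f|^2/f$ is a Lyapunov form of order $2m$, and with $j=\lfloor m/2\rfloor$,
\[
G_{I_m}(n)=2^jj!\prod_{i=0}^{\lceil m/2\rceil-1}(n+2i).
\]
\end{lemma}
\begin{proof}
The integrand comes from a single contraction. Put $V_t=(\nabla^{(m)}p_t/p_t)(X_t)$, and realize $X_{t+s}$ as $X_t$ plus independent noise.
Since $\nabla^{(m)}p_{t+s}=(\nabla^{(m)}p_t)*\gamma_s$, we have $V_{t+s}=\E[V_t\,|\,X_{t+s}]$.
Hence $I_m(p_t)=\E|V_t|^2$ is nonincreasing.

To find the Gaussian value, apply $\nabla^{(m)}_v\cdot\nabla^{(m)}_w$ at $v=w=0$ to the identity
\[
\int\frac{\gamma_1(x-v)\gamma_1(x-w)}{\gamma_1(x)}\,\d x=e^{v\cdot w}.
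\]
For $m=2j$, the result is $\Delta^j|v|^{2j}=\prod_{i=1}^j2i(n+2i-2)$.
For $m=2j+1$, it is $\Delta^j\,{\rm div}(|v|^{2j}v)=(n+2j)\Delta^j|v|^{2j}$.
\end{proof}

Note that $I_1=I$ and $I_2=K$.

\section{Lyapunov forms and Gaussian codes}
In this section, we use codes as initial laws for the heat flow.
A sequence is called {\em negligible} if it is $O(N^{-q})$ for every $q$.

\subsection{Construct the codes}
The following lemma is a standard random coding statement. Since we need it for a shrinking gap between the two
noise levels, a proof is included in Appendix~A.

\begin{lemma}\label{lm-code}
Fix $\theta,a,\eta>0$, and let $b=b_N$ satisfy $a+N^{-1/2+\eta}\le b\le2a$ for large $N$.
There are an integer $M=M_N$ and points $x_{i,l}\in\R^N$, $i\in\{0,1\}$, $1\le l\le M$, with the following properties.
\begin{enumerate}
\item[\rm(1)] A uniformly chosen label $(i,l)$ can be guessed from $x_{i,l}+Z_a$ with negligible error probability.
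\item[\rm(2)] Let $\mu_i=\frac1M\sum_l\delta_{x_{i,l}}$. For $i=0,1$, the total variation distance
between $\mu_i*\gamma_b$ and $\gamma_{\theta+b}$ is negligible.
\end{enumerate}
\end{lemma}

\subsection{Derive two inequalities from the codes}
The first inequality bounds the value at an anisotropic Gaussian density by the Gaussian value.

\begin{lemma}\label{lm-aniso}
Let $\Phi$ be a Lyapunov form of order $2m$. Fix $s>1$ and an integer $\rho\ge1$. As $N\to\infty$,
\[
0\le\Phi(\gamma_1^{\rho N}\otimes\gamma_s^N)\le4^mG_\Phi\big((\rho+1)N\big)+o(1).
\]
\end{lemma}
\begin{proof}
Use Lemma~\ref{lm-code} with $\theta=s-1$, $a=\frac14$, $b=\frac12$.
Let $X=(0,x_{i,l})\in\R^{\rho N}\times\R^N$ with a uniform label.
Given the label, the density of $X_{1/4}$ is a translate of $\gamma_{1/4}$.
So Lemma~\ref{lm-basic}(2) gives $\Phi(p_{1/4})=4^mG_\Phi((\rho+1)N)+o(1)$.
The density $p_{1/2}$ is at negligible distance from $\gamma_{1/2}^{\rho N}\otimes\gamma_{s-1/2}^N$.
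So Lemma~\ref{lm-basic}(3) gives $\Phi(p_1)=\Phi(\gamma_1^{\rho N}\otimes\gamma_s^N)+o(1)$.
Now use $\Phi(p_1)\le\Phi(p_{1/4})$.
\end{proof}

The second inequality is convexity. Fix an irrational number $\sigma$ with
$\frac12-\frac1{2m}<\sigma<\frac12$. For integers $1\le j\le k\le m$, we then have
\begin{equation}\label{eq-sigma}
j-\sigma k>0\ \hbox{ if }2j\ge k,\qquad j-\sigma k<0\ \hbox{ if }2j<k .
\end{equation}

\begin{lemma}\label{lm-forget}
Let $\Phi$ be a Lyapunov form such that $\Phi_{j,k}=0$ in \eqref{eq-exp} whenever $2j\ge k$.
Then $\Phi$ is convex on $\D_n$ for every $n$.
\end{lemma}
\begin{proof}
By homogeneity, it suffices to consider probability densities $f_0,f_1\in\D_n$ and
$f=\lambda_0f_0+\lambda_1f_1$, where $\lambda_i\ge0$ and $\lambda_0+\lambda_1=1$.
Fix $\delta>0$, and put $s=N^\sigma$. By \eqref{eq-exp}, \eqref{eq-sigma} and the hypothesis,
\begin{equation}\label{eq-free}
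\Phi(g\otimes\gamma_{s'}^N)\to\Phi(g)\qquad\hbox{for fixed }g\in\D_n,\hbox{ if }N\to\infty\hbox{ and }s'\ge s .
\end{equation}

Since $\sigma<\frac12$, Lemma~\ref{lm-code} applies with $\theta=a=1$ and $b=1+\delta/s$.
Multiply the codewords by $\sqrt s$. The label can now be guessed at noise variance $s$,
while each $\mu_i*\gamma_{s+\delta}$ is at negligible distance from $\gamma_{2s+\delta}$.
Start the heat flow in $\R^{n+N}$ from
\[
\lambda_0\,f_0\otimes(\mu_0*\gamma_{s-\delta})+\lambda_1\,f_1\otimes(\mu_1*\gamma_{s-\delta}).
\]
At time $\delta$, the label $(i,l)$ can be guessed from the last $N$ coordinates.
The weights $\lambda_i$ at most double the error probability. By Lemma~\ref{lm-basic}(2),
\[
\Phi(p_\delta)=\sum_{i=0,1}\lambda_i\,\Phi\big((f_i*\gamma_\delta)\otimes\gamma_s^N\big)+o(1).
\]
At time $2\delta$, the density is at negligible distance from $(f*\gamma_{2\delta})\otimes\gamma^N_{2s+\delta}$.
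By Lemma~\ref{lm-basic}(3),
\[
\Phi(p_{3\delta})=\Phi\big((f*\gamma_{3\delta})\otimes\gamma^N_{2s+2\delta}\big)+o(1).
\]
Let $N\to\infty$ in $\Phi(p_{3\delta})\le\Phi(p_\delta)$ and use \eqref{eq-free}. We obtain
$\Phi(f*\gamma_{3\delta})\le\sum_i\lambda_i\Phi(f_i*\gamma_\delta)$.
Finally, let $\delta\to0$ and use Lemma~\ref{lm-basic}(4).
\end{proof}

\section{Convex forms}
In this section, we prove the lower bound under the following standing assumption:
{\em $\Phi$ is a form of order $2m\ge2$ that is nonnegative and convex on $\D_n$ for every $n$}.

\subsection{Compute the first and second variations}
The Euler--Lagrange expression of the integrand $fP[f]$ is
\begin{equation}\label{eq-U}
U[f]=P-\sum_{\alpha}h_\alpha\frac{\partial P}{\partial h_\alpha}
+\sum_\alpha(-\partial)^\alpha\Big(\frac{\partial P}{\partial h_\alpha}[f]\Big).
\end{equation}
Since $\partial_ah_\alpha=h_{\alpha+e_a}-h_\alpha h_{e_a}$, we have $U[f]=U(h(f))$ for a polynomial $U$ of weight $2m$.
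Integration by parts gives
\begin{equation}\label{eq-euler}
\Phi(f)=\int fU[f]\,\d x,\qquad f\in\D_n .
\end{equation}
For $f=e^{v\cdot x}$, the jet is constant and the last sum in \eqref{eq-U} vanishes.
A contraction with $r$ factors then contributes $(1-r)|v|^{2m}$. Hence
\begin{equation}\label{eq-kappa}
U[e^{v\cdot x}]=\kappa|v|^{2m},\qquad\hbox{where $\kappa$ does not depend on $n$.}
\end{equation}

The second variation is described by the operator
\[
J_fg=\frac{\d}{\d y}U[f+yg]\Big|_{y=0}
=\frac1f\sum_\alpha\frac{\partial U}{\partial h_\alpha}[f]\,(\partial^\alpha g-h_\alpha g).
\]
For every smooth positive $f$, the bilinear form $\int\varphi J_f\psi$ on $C_c^\infty(\R^n)$
is symmetric and positive semidefinite. Indeed, we may change $f$ away from the supports of $\varphi,\psi$ so that $f\in\D_n$,
and the bilinear form is then the Hessian of $\Phi$.

\begin{lemma}\label{lm-J}
Let $f$ and $g$ be finite sums of exponentials of real polynomials of degree at most two, and suppose that
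$\int(1+|x|)^qg^2/f<\infty$ for all $q$. Then $\int gJ_fg\ge0$, and equality implies $J_fg=0$.
\end{lemma}
\begin{proof}
Let $g_R=\chi(x/R)g$, where $\chi\in C_c^\infty$ equals $1$ near the origin.
The jets of $f$ and $g$ grow at most polynomially.
So $\int g_RJ_fg_R\to\int gJ_fg$ by dominated convergence, and the limit is nonnegative.
For $\varphi\in C_c^\infty$, let $R\to\infty$ in the Cauchy--Schwarz inequality
$(\int\varphi J_fg_R)^2\le\int\varphi J_f\varphi\cdot\int g_RJ_fg_R$ to obtain the second assertion.
\end{proof}

For positive functions $f_1,f_2$ and $y\ge0$, put $\lambda=yf_1/(f_2+yf_1)$.
The jet of $f_2+yf_1$ is $h(f_2)+\lambda(h(f_1)-h(f_2))$. Hence
\begin{equation}\label{eq-Ur}
U[f_2+yf_1]=\sum_{r=0}^{2m}\lambda^rU_r ,
\end{equation}
where $U_r$ is a polynomial in $h(f_2)$ and $h(f_1)-h(f_2)$ that is homogeneous of degree $r$ in the latter.
For $r\ge1$ and $|{\rm Re}\,z|<1$, we will use the beta integral
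\begin{equation}\label{eq-beta}
\int_0^1\Big(\frac\lambda{1-\lambda}\Big)^zr\lambda^{r-1}\d\lambda=\Gamma(1+z)\Gamma(1-z)\,c_r(z),
\qquad c_r(z)=\prod_{i=1}^{r-1}\Big(1+\frac zi\Big).
\end{equation}

\begin{lemma}\label{lm-mellin}
Let $f_1$ be a Gaussian probability density, and let $f_2$ be the exponential of a real polynomial of degree at most two. Then
\[
u(y)=\int f_1\,U[f_2+yf_1]\,\d x
\]
is continuous and nondecreasing on $[0,\infty)$, and $u(\infty)=\Phi(f_1)$.
If $|{\rm Re}\,z|<1$ and $f_1^{1-z}f_2^z$ has Gaussian decay, then
\begin{equation}\label{eq-mellin}
\M(z):=\int_0^\infty y^z\,\d u(y)=\Gamma(1+z)\Gamma(1-z)\sum_{r=1}^{2m}c_r(z)\int f_1^{1-z}f_2^z\,U_r\,\d x .
\end{equation}
In particular, $|\M(\i\omega)|\le\M(0)=\Phi(f_1)-u(0)$ for real $\omega$.
\end{lemma}
\begin{proof}
Each $U_r$ is a polynomial in $x$. So continuity and the value $u(\infty)$ follow from
dominated convergence and \eqref{eq-euler}.
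For $y>0$, we have $f_1^2/(f_2+yf_1)\le f_1/y$, and Lemma~\ref{lm-J} gives $u'(y)=\int f_1J_{f_2+yf_1}f_1\ge0$.
To prove \eqref{eq-mellin}, insert \eqref{eq-Ur}, exchange the two integrals, substitute
$y=\frac\lambda{1-\lambda}\frac{f_2}{f_1}$ for fixed $x$, and use \eqref{eq-beta}.
The same computation with ${\rm Re}\,z$ and $|U_r|$ shows absolute convergence.
\end{proof}

\subsection{Prove that \texorpdfstring{$\kappa\ne0$}{kappa is nonzero}}

\begin{lemma}\label{lm-kappa}
If $\kappa=0$, then $\Phi=0$.
\end{lemma}
\begin{proof}
By \eqref{eq-euler}, it suffices to show that $U=0$ in every dimension.
We work with $n=1$ in Steps 1--3.
Let $W_r(a,b)$ be the coefficient $U_r$ in \eqref{eq-Ur} for $f_1=e^{bx}$, $f_2=e^{ax}$.
It is a homogeneous polynomial of degree $2m$ in $(a,b)$.
It is divisible by $(a-b)^r$, because the entries of $h(f_1)-h(f_2)$ are $b^j-a^j$.
Also $W_0=\kappa a^{2m}=0$. Define
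\[
S(b)=\sum_{r=1}^{2m}c_r(z)W_r(1,b),\qquad\hbox{where }z=\frac b{b-1},\ \hbox{ that is, }\ b=\frac z{z-1}.
\]
Since $(1-b)^{r-1}c_r(z)$ is a polynomial in $b$ of degree at most $r-1$, we see that
\begin{equation}\label{eq-S}
\hbox{$S$ is a polynomial of degree at most $2m$, and $S(1)=0$.}
\end{equation}

{\bf Step 1.} {\em We show that $S=0$.}
Apply Lemma~\ref{lm-mellin} with $f_1=\gamma_1$ and $f_2=e^{ax}$.
Here $u(0)=\kappa a^{2m}=0$, so $|\M(\i\omega)|\le G_\Phi(1)$ for all real $a$ and $\omega$.
The $j$th entry of $h(\gamma_1)$ is $(-x)^j$ plus terms of lower degree.
So $U_r=U_r(a,x)$ equals $W_r(a,-x)$ plus a polynomial in $(a,x)$ of total degree less than $2m$.
Completing the square in \eqref{eq-mellin} gives
\begin{equation}\label{eq-MT}
\M(z)=\Gamma(1+z)\Gamma(1-z)\,\frac{(2\pi)^{z/2}}{\sqrt{1-z}}\,\exp\Big(\frac{z^2a^2}{2(1-z)}\Big)\,T(a,z),
\end{equation}
where, for a standard normal variable $\xi$,
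\[
T(a,z)=\sum_{r=1}^{2m}c_r(z)\,\E\,U_r\Big(a,\frac{za}{1-z}+\frac{\xi}{\sqrt{1-z}}\Big)
=\sum_{k=0}^{2m}\sum_{j=0}^\infty T_{k,j}\,a^kz^j\qquad(|z|<1).
\]
The coefficient of $a^{2m}$ is $\sum_jT_{2m,j}z^j=S(\frac z{z-1})$.

Fix a real $\omega$, put $z=\i\omega/a$, and let $a\to\infty$.
The factor in front of $T$ in \eqref{eq-MT} tends to $e^{-\omega^2/2}$, so $T(a,\i\omega/a)$ stays bounded.
In its Laurent expansion in $a$, the coefficient of $a^l$ is $\sum_jT_{l+j,j}(\i\omega)^j$.
For $l\ge1$ this must vanish, and it does so for all $\omega$. Hence $T_{k,j}=0$ whenever $k>j$.
Taking $k=2m$, we find that $S$ is divisible by $b^{2m}$. By \eqref{eq-S}, $S=0$.

{\bf Step 2.} {\em We show that $U$ vanishes on sums of two exponentials.}
Let $0<b<\frac12$, $g=e^{bx}$, $f=e^x+g$, and $\lambda=g/f$. Then $g^2/f$ decays exponentially at both ends, and
$z=b/(b-1)$ lies in $(-1,0)$. We have
\[
J_fg=\lambda(1-\lambda)\sum_{r=1}^{2m}r\lambda^{r-1}W_r(1,b),\qquad
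g=\Big(\frac\lambda{1-\lambda}\Big)^z,\qquad
\frac{\d\lambda}{\d x}=(b-1)\lambda(1-\lambda).
\]
By \eqref{eq-beta} and Step 1,
\[
\int gJ_fg\,\d x=\frac{\Gamma(1+z)\Gamma(1-z)}{1-b}\,S(b)=0 .
\]
Lemma~\ref{lm-J} gives $J_fg=0$. Since $\lambda$ takes all values in $(0,1)$, we get $W_r(1,b)=0$ for $0<b<\frac12$.
So all $W_r$ are zero, and $U[f]=0$ for every positive combination $f$ of two real exponentials.

{\bf Step 3.} {\em We show that $U=0$ for $n=1$.}
We claim that $U[F]=0$ for all functions
\[
F=e^x+e^{-x}+\sum_{i=1}^ly_ie^{b_ix},\qquad y_i>0,\quad |b_i|\le\tfrac14 .
\]
Step 2 gives the case $l=0$. Suppose that $U[F]=0$, let $g=e^{bx}$ with $|b|\le\frac14$, and put
$v(y)=\int g\,U[F+yg]\,\d x$ for $y\ge0$.
All jets in this step lie in $[-1,1]^{2m}$, where $U$ is Lipschitz.
For $\pm x\ge0$, the jet of $F+yg$ differs from the jet of $e^{\pm x}+yg$ by at most $Ce^{|x|/4}/(e^{|x|}+yg)$,
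with $C$ independent of $x$ and $y$. By Step 2,
\[
|g\,U[F+yg]|\le\frac{C'e^{|x|/2}}{e^{|x|}+yg}.
\]
Thus $v(y)\to0$ as $y\to\infty$, by dominated convergence. Also $v(0)=0$, and
$v'(y)=\int gJ_{F+yg}\,g\ge0$ by Lemma~\ref{lm-J}.
So $v'=0$, and Lemma~\ref{lm-J} gives $J_{F+yg}\,g=0$ for all $y$.
Hence $U[F+yg]=U[F]=0$, and the claim follows by induction on $l$.

Now take the jets of these functions at $x=0$ and let the $y_i$ tend to infinity in fixed proportions.
We find that $U$ vanishes on the convex hull of the curve $\{(b,b^2,\ldots,b^{2m}):|b|\le\frac14\}$.
This set has nonempty interior, so the polynomial $U$ is zero.

{\bf Step 4.} {\em We show that $U=0$ for every $n$.}
For a smooth positive $\Z^n$-periodic function $f$, put
\[
\Phi_{\rm per}(f)=\int_{[0,1]^n}fP[f]\,\d x=\int_{[0,1]^n}fU[f]\,\d x .
\]
Let $g$ be smooth and periodic. Apply $\int\varphi J_f\varphi\ge0$ to $\varphi=\chi(x/R)g$, divide by $R^n$, and let $R\to\infty$.
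This gives $\int_{[0,1]^n}gJ_fg\ge0$, so $\Phi_{\rm per}$ is convex.
Since $U[1]=0$, the constant $1$ is a critical point, and hence $\Phi_{\rm per}\ge\Phi_{\rm per}(1)=0$.

Suppose that $f$ depends only on $v\cdot x$ for some $v\in\Z^n\setminus\{0\}$.
Contractions are invariant under rotations, and for a function of one coordinate they reduce to the contractions for $n=1$.
So Step 3 gives $\Phi_{\rm per}(f)=0$. Every trigonometric polynomial
\[
f=1+\sum_{v\ne0}\big(a_v\cos(2\pi v\cdot x)+b_v\sin(2\pi v\cdot x)\big),\qquad\sum_v(|a_v|+|b_v|)<1,
\]
is a finite sum of positive functions of this kind.
By convexity and homogeneity, $\Phi_{\rm per}(f)\le0$. So $f$ is a minimizer, and $U[f]=0$.
No nonzero polynomial vanishes on $\Z^n\setminus\{0\}$.
Therefore, with a suitable finite set of frequencies, we can arrange that $f(0)=1$ and that the derivatives
$\partial^\alpha f(0)$, $1\le|\alpha|\le2m$, take any sufficiently small values.
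Thus $U$ vanishes near the origin, and $U=0$.
\end{proof}

\subsection{Prove the lower bound for convex forms}

\begin{lemma}\label{lm-lower}
There is a constant $c>0$, depending only on $m$, such that $G_\Phi(n)\ge c\,|\kappa|\,n^{m/2}$ for all $n\ge4$.
\end{lemma}
\begin{proof}
All constants in this proof depend only on $m$.
Apply Lemma~\ref{lm-mellin} with $f_1=\gamma_{1+\tau}^n$ and $f_2=\gamma_1^n$, where $0\le\tau\le n^{-1/2}$, and put
\[
\ell(\tau)=u(0)=\int\gamma_{1+\tau}\,U[\gamma_1]\,\d x .
\]
By \eqref{eq-kappa}, $U[\gamma_1]$ equals $\kappa|x|^{2m}$ plus a polynomial of lower degree.
So $\ell$ is a polynomial of degree at most $m$, and its coefficient of $\tau^m$ is $\kappa\,\E|Z_1|^{2m}$.
Since $\E|Z_1|^{2m}\ge n^m$, Chebyshev's bound for monic polynomials gives
\begin{equation}\label{eq-cheb}
\max_{0\le\tau\le n^{-1/2}}|\ell(\tau)|\ge4^{-m}|\kappa|\,n^{m/2}.
\end{equation}
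We have $\ell(\tau)=\Phi(f_1)-\M(0)$ and $0\le\Phi(f_1)\le G_\Phi(n)$.
So it remains to prove that $\M(0)\le CG_\Phi(n)$.

Since $u(y)=\frac{\d}{\d y}\Phi(f_2+yf_1)$ and $\Phi\ge0$,
\begin{equation}\label{eq-min}
\int_0^\infty\min(1,y)\,\d u(y)=u(\infty)-\int_0^1u(y)\,\d y
=\Phi(f_1)+\Phi(f_2)-\Phi(f_1+f_2)\le2G_\Phi(n).
\end{equation}
This controls the measure $\d u$ away from $y=0$. To control it near $0$, we use \eqref{eq-mellin}. We have
\[
f_1^{1-z}f_2^z=\Lambda(z)\,\gamma_{v(z)},\qquad v(z)=\frac{1+\tau}{1+z\tau},\qquad
\Lambda(z)=\Big(\frac{(1+\tau)^z}{1+z\tau}\Big)^{n/2}.
\]
For $|z|\le\frac12$, the terms linear in $\tau$ cancel in $\log\Lambda$, and $|\log\Lambda(z)|\le n\tau^2\le1$.
Each $U_r$ has degree at most $2m$ in $x$, so $\int\gamma_vU_r$ is a polynomial in $v$ of degree at most $m$. Hence
\[
\M(z)=A(z)R(z),\qquad A(z)=\Gamma(1+z)\Gamma(1-z)\Lambda(z)(1+z\tau)^{-m},
\]
where $R$ is a polynomial of degree at most $3m$, and $|A|$ lies between two positive constants for $|z|\le\frac12$.
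From $|\M(\i\omega)|\le\M(0)$, we get $|R|\le C\M(0)$ on the segment $[-\frac\i2,\frac\i2]$.
All norms on the polynomials of degree at most $3m$ are equivalent. Therefore
\[
\int_0^\infty y^{-1/2}\,\d u(y)=\M(-\tfrac12)\le C_1\M(0)
\]
for a constant $C_1\ge1$. Split the measure $\d u$ at $y_0=(2C_1)^{-2}$ and use \eqref{eq-min}:
\[
\M(0)\le y_0^{1/2}\M(-\tfrac12)+y_0^{-1}\int_0^\infty\min(1,y)\,\d u(y)\le\tfrac12\M(0)+8C_1^2\,G_\Phi(n).
\]
Thus $\M(0)\le16C_1^2G_\Phi(n)$, and the lemma follows from \eqref{eq-cheb}.
\end{proof}

\section{Proofs of the theorems}
In this section, we combine the results of Sections 3 and 4.

\subsection{Proof of Theorem \ref{th-main}}\label{sec-ind}
Equality is attained by Lemma~\ref{lm-ex}.
We prove by induction on $m\ge0$ that a nonzero Lyapunov form $\Phi$ of order $2m$ has $G_\Phi\ne0$ and $\deg G_\Phi\ge m/2$.
For $m\ge1$, the leading coefficient is then positive because $\Phi\ge0$.
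The case $m=0$ is trivial. For $m\ge1$, there are two cases.

{\bf Case 1.} {\em $\Phi_{j,k}=0$ whenever $2j\ge k$.}
Then $\Phi$ is convex by Lemma~\ref{lm-forget}, so $\kappa\ne0$ by Lemma~\ref{lm-kappa},
and $\deg G_\Phi\ge m/2$ by Lemma~\ref{lm-lower}.

{\bf Case 2.} {\em Some $\Phi_{j,k}$ with $2j\ge k$ is nonzero.}
Among all pairs with $\Phi_{j,k}\ne0$, choose the one that maximizes $j-\sigma k$.
It is unique because $\sigma$ is irrational. By \eqref{eq-sigma}, it satisfies $j-\sigma k>0$ and $2j\ge k$.
Put $\Psi=\Phi_{j,k}$. For every heat flow $p_t$, \eqref{eq-exp} gives
\[
\Psi(p_t)=\lim_{N\to\infty}N^{\sigma k-j}\,\Phi\big(p_t\otimes\gamma^N_{N^\sigma+t}\big).
\]
The density on the right is again a heat flow. So $\Psi$ is a nonzero Lyapunov form of order $2(m-k)$.
By induction, $G_\Psi\ne0$ and $e:=\deg G_\Psi\ge(m-k)/2$.

By \eqref{eq-exp}, $\Phi(\gamma_1^n\otimes\gamma_s^N)$ is a polynomial in $n$, $N$ and $1/s$, in which
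$n^eN^js^{-k}$ has a nonzero coefficient. So its total degree $d$ in $(n,N)$ satisfies $d\ge e+j\ge m/2$.
Choose $s>1$ and an integer $\rho\ge1$ such that the part of degree $d$ does not vanish at $(n,N)=(\rho,1)$.
Then $\Phi(\gamma_1^{\rho N}\otimes\gamma_s^N)$ is a polynomial in $N$ of degree exactly $d$.
Lemma~\ref{lm-aniso} gives $G_\Phi\ne0$ and $\deg G_\Phi\ge d\ge m/2$. \qed

\subsection{Proof of Theorem \ref{th-add}}
Write $g=\nabla f/f$ and $w=\Delta f/f$, and let $\langle\cdot\rangle$ be the integral against $f$.
For a product density, $|g|^2$ and $w$ are the sums of the corresponding functions for the two factors, and $\langle w\rangle=0$.
Hence $I=\langle|g|^2\rangle$, $K=\langle w^2\rangle$ and $B=\langle w|g|^2\rangle$ are additive.
By Lemma~\ref{lm-ex}, $I$ and $K$ are Lyapunov forms.

Conversely, let $\Phi$ be a nonzero additive Lyapunov form of order $2m$.
Then $G_\Phi(n)=nG_\Phi(1)$, so $m\le2$ by Theorem~\ref{th-main}.
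For $m=1$, the only contractions are $w$ and $|g|^2$, so $\Phi$ is a positive multiple of $I$.
For $m=2$, we need one more family of test functions, which is justified in Appendix~A.

\begin{lemma}\label{lm-back}
Let $\Phi$ be a Lyapunov form and let $c>0$. Then the integral $\Phi(\gamma_t+c):=\int(\gamma_t+c)P[\gamma_t+c]\,\d x$
converges and is nonincreasing in $t$.
\end{lemma}

Put $A=\nabla^2f/f$, where $\nabla^2f$ is the Hessian matrix. There are seven contractions for $m=2$:
\[
\Delta^2f/f,\quad g\cdot\nabla\Delta f/f,\quad|A|^2,\quad g\cdot Ag,\quad w^2,\quad w|g|^2,\quad|g|^4 .
\]
The first has integral zero. Integrating the divergences of $fwg$, $fAg$ and $f|g|^2g$ gives the constraints
\begin{equation}\label{eq-cons}
\begin{gathered}
\langle g\cdot\nabla\Delta f/f\rangle=B-K,\qquad
\langle|A|^2\rangle=\langle g\cdot Ag\rangle-\langle g\cdot\nabla\Delta f/f\rangle,\\
\langle g\cdot Ag\rangle=\langle|g|^4\rangle-\tfrac12B .
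\end{gathered}
\end{equation}
So $\Phi=c_1K+c_2B+c_3\langle|g|^4\rangle$.
On a product $f_1\otimes f_2$, the last functional has the cross term $2I(f_1)I(f_2)$. Hence $c_3=0$.

Now take $c=(2\pi e)^{-n/2}$ in Lemma~\ref{lm-back}.
The jet of $\gamma_t+c$ is $\lambda h(\gamma_t)$, where $\lambda=\gamma_t/(\gamma_t+c)$.
Under $\gamma_t$, the variable $Q=|x|^2/t$ is chi-square with $n$ degrees of freedom, and
\[
\Phi(\gamma_t+c)=t^{-2}\,\E\big[c_1\lambda(Q-n)^2+c_2\lambda^2(Q-n)Q\big],\qquad
\lambda=\frac1{1+t^{n/2}e^{(Q-n)/2}} .
\]
Put $Y=(Q-n)/\sqrt{2n}$. Then $\E Y=0$, $\E Y^2=1$, and $Y$ is asymptotically standard normal. For fixed $t$,
\[
n^{-3/2}\,\Phi(\gamma_t+c)=\sqrt2\,c_2\,t^{-2}\,\E[\lambda^2Y]+O(n^{-1/2}).
\]
In probability, $\lambda\to1$ for $t=\frac12$, $\lambda-\mathbf 1_{\{Y<0\}}\to0$ for $t=1$, and $\lambda\to0$ for $t=2$.
So the left side tends to $0$, $-c_2/\sqrt\pi$ and $0$ at these three times.
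Monotonicity forces $c_2=0$, and $\Phi$ is a positive multiple of $K$. \qed

\medskip
It is classical that $-2\frac{\d^2}{\d t^2}H(X_t)=\int p_t|\nabla^2\log p_t|^2$; see~\cite{Villani}.
By \eqref{eq-cons}, this equals $\langle|A-gg^T|^2\rangle=K-\frac12B$.
So the left side of \eqref{eq-repair} is $-\frac12\frac{\d}{\d t}\big(K-(\frac12+2\beta)B\big)$,
and \eqref{eq-repair} follows from the computation above.

For each fixed order, the obstruction already appears in a finite dimension.

\begin{corollary}\label{cor}
For each $m\ge3$, there is an $n_m$ such that, for $n\ge n_m$, no nonzero additive form of order $2m$ is
nonincreasing along all heat flows in $\R^n$.
\end{corollary}
\begin{proof}
The additive forms of order $2m$ make up a finite-dimensional space. Choose a norm on it, and let $\Sigma_n$ be the compact set of
forms of norm one that are nonincreasing along all heat flows in $\R^n$.
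Letting $s\to\infty$ in $\Phi(p_t\otimes\gamma^1_{s+t})$ shows that $\Sigma_{n+1}\subset\Sigma_n$.
The intersection of these sets is empty by Theorem~\ref{th-add}. So one of them is empty.
\end{proof}

\subsection{Proof of Theorem \ref{th-convex}}
Suppose that $\Phi\ne0$. A convex function that tends to $0$ at infinity is nonincreasing.
So $\Phi$ is a Lyapunov form, and $G_\Phi(N)\to\infty$ by Theorem~\ref{th-main}.
Fix $0<\delta<1$, and let $X$ be a uniformly chosen codeword from Lemma~\ref{lm-code} with $\theta=a=1$, $b=1+\delta$.
The label can be guessed at time $1$, and hence also at time $\frac12$.
By Lemma~\ref{lm-basic}(2) and (3), as $N\to\infty$, the ratio $\Phi(p_t)/G_\Phi(N)$ tends to
\[
2^m,\quad 1,\quad(2+2\delta)^{-m}\qquad\hbox{at}\qquad t=\tfrac12,\quad 1,\quad 1+2\delta .
\]
Convexity then requires $2(1-2^m)\le\big((2+2\delta)^{-m}-1\big)/(2\delta)$, which is false for small $\delta$. \qed

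\section{Conclusion and discussion}
We have shown that a nonzero dimension-free form of order $2m$ can be nonincreasing along all heat flows only if its Gaussian value grows
at least like $n^{\lceil m/2\rceil}$, and that this exponent is optimal.
This limits every method of proof. For instance, one could treat the coefficients of an additive form of order $2m\ge6$
as further unknowns in the semidefinite program of~\cite{GYG}, and ask for a certificate that the form is nonincreasing.
By Corollary~\ref{cor}, only the zero form is feasible in high dimension, whichever valid constraints are added.

Both structural assumptions in Definition~\ref{def} are needed.
Without rotation invariance, $\sum_{a=1}^n\int(\partial_a^mf)^2/f$ is additive and is nonincreasing for every $m$,
by the argument of Lemma~\ref{lm-ex}. Without polynomiality, there is the functional
\[
\int f\ {\rm tr}\big[(-\nabla^2\log f)_+^m\big]\,\d x ,
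\]
where the subscript denotes the positive part of a symmetric matrix.
It is local, additive and rotation invariant, it scales like a form of order $2m$, and its Gaussian value is $n$.
It is nonincreasing because the matrix function ${\rm tr}[(\cdot)_+^m]$ is convex and increasing, and
\[
-\nabla^2\log p_{t+s}(X_{t+s})=\E\big[-\nabla^2\log p_t(X_t)\,\big|\,X_{t+s}\big]
-{\rm Cov}\big(\nabla\log p_t(X_t)\,\big|\,X_{t+s}\big).
\]
This example is suggested by Hamilton's matrix Harnack estimate~\cite{Hamilton}.
Thus the lower bound separates polynomial integrands from general local ones.

Our argument does not give a value for $n_m$ in Corollary~\ref{cor}.
Since it uses many extra coordinates, it also does not decide the inequality $D(4,2)$ left open in~\cite{GYG}.

\section*{Appendix A. Proofs of Lemmas \ref{lm-basic}, \ref{lm-code} and \ref{lm-back}}

{\bf Proof of Lemma \ref{lm-basic}.}
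Let $V_\alpha=(\partial^\alpha\gamma_t/\gamma_t)(Z_t)$. This is a product of Hermite polynomials in at most $|\alpha|$ coordinates,
so $\|V_\alpha\|_q\le C_{q,|\alpha|}\,t^{-|\alpha|/2}$ independently of $n$. Differentiating under the integral sign gives
\[
B_\alpha:=h_\alpha(p_t)(X_t)=\E[V_\alpha\,|\,X_t],\qquad
A_\alpha:=h_\alpha(p_t^W)(X_t)=\E[V_\alpha\,|\,X_t,W].
\]
By Jensen's inequality, $A_\alpha$ and $B_\alpha$ satisfy the same moment bounds as $V_\alpha$.
A contraction is a sum of $n^m$ monomials of weight $2m$, so H\"older's inequality proves (1).

For (2), let $W'$ be a conditionally independent copy of $W$ given $X_t$, and define $A'_\alpha$ with $W'$ in place of $W$.
Both labels differ from the guess with probability at most $\varepsilon$, so $\PP(W\ne W')\le2\varepsilon$. Hence
\[
\E(A_\alpha-B_\alpha)^2=\tfrac12\E(A_\alpha-A'_\alpha)^2
\le\tfrac12\|A_\alpha-A_\alpha'\|_4^2\,(2\varepsilon)^{1/2}\le Ct^{-|\alpha|}\varepsilon^{1/2}.
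\]
The difference in (2) is $\E[P((B_\alpha))-P((A_\alpha))]$. In each monomial, replace one factor at a time and apply H\"older's inequality.

For (3), write $\mu=(1-\varepsilon)\rho+\varepsilon\mu'$ and $\nu=(1-\varepsilon)\rho+\varepsilon\nu'$ with probability measures $\rho,\mu',\nu'$.
Let $W$ indicate the component, and always guess the first one.
By (1) and (2), both $\Phi(\mu*\gamma_t)$ and $\Phi(\nu*\gamma_t)$ are within $Cn^mt^{-m}\varepsilon^{1/4}$ of $(1-\varepsilon)\Phi(\rho*\gamma_t)$.

For (4), put $f_t=f*\gamma_t$. All derivatives of $f$ are integrable, so $\partial^\alpha f_t=(\partial^\alpha f)*\gamma_t\to\partial^\alpha f$ in $L^1$.
By Jensen's inequality, $\int f_t|h_\alpha(f_t)|^q\le\int f|h_\alpha(f)|^q$. So $\int f_tP[f_t]^2$ is bounded.
Truncating $P$ at $\pm R$ therefore changes $\Phi(f_t)$ and $\Phi(f)$ by $O(1/R)$, uniformly in $t$.
The truncated integrals converge, because $f_t\to f$ in $L^1$ and $h(f_t)\to h(f)$ in measure with respect to $f\,\d x$. \qed

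\medskip\noindent
{\bf Proof of Lemma \ref{lm-code}.}
Put
\[
C(t)=\tfrac12\log(1+\theta/t),\qquad\Theta=N\big(C(a)-C(b)\big),\qquad M=\big\lceil e^{NC(b)+\Theta/2}\big\rceil .
\]
Then $cN^{1/2+\eta}\le\Theta\le N$ for some $c>0$. Choose the $2M$ codewords independently with density $\gamma_\theta$.
Let $\iota_t(x,y)=\log\big(\gamma_t(y-x)/\gamma_{\theta+t}(y)\big)$. If $X\sim\gamma_\theta$ and $Y=X+Z_t$, then
\[
\iota_t(X,Y)-NC(t)=\frac{|Y|^2}{2(\theta+t)}-\frac{|Z_t|^2}{2t}
\]
is half the difference of two chi-square variables with $N$ degrees of freedom.
The standard bound $\PP(|\chi_N^2-N|\ge r)\le2e^{-r^2/(8N)}$ for $0\le r\le N$ gives
\[
\PP\big(|\iota_t(X,Y)-NC(t)|\ge\Theta/4\big)\le\varepsilon_N:=4e^{-\Theta^2/(128N)} .
\]

For (1), guess a label whose codeword satisfies $\iota_a(x_{i,l},Y)>NC(a)-\Theta/4$.
The true codeword fails this test with probability at most $\varepsilon_N$.
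Any other codeword is independent of $Y$, so $\E e^{\iota_a}=1$, and it passes with probability at most $e^{-NC(a)+\Theta/4}$.
The expected error probability is thus at most $\varepsilon_N+4e^{-\Theta/4}$.

For (2), let $Y'\sim\gamma_{\theta+b}$ be independent of the codewords. Then
\[
\E\|\mu_i*\gamma_b-\gamma_{\theta+b}\|_1=\E\Big|\frac1M\sum_{l=1}^M\big(e^{\iota_b(x_{i,l},Y')}-1\big)\Big| .
\]
Split each exponential according to whether $\iota_b>T:=NC(b)+\Theta/4$, and center both parts given $Y'$.
After a change of measure, the part above $T$ contributes at most $2\varepsilon_N$.
Given $Y'$, the other part is an average of $M$ independent terms, each with variance at most $e^T$.
So it contributes at most $(e^T/M)^{1/2}\le e^{-\Theta/8}$.

The sum of the error probability and the two distances has negligible expectation.
Hence it is negligible for some choice of the codewords. \qed

\medskip\noindent
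{\bf Proof of Lemma \ref{lm-back}.}
We pass through periodic densities; a similar transfer is used in~\cite{ZFGW1}.
For $L\ge1$, let $\nu=c\,\d x+\sum_{v\in L\Z^n}\delta_v$, and put $q_t=\nu*\gamma_t$. This function is periodic, and $q_t\ge c$.
For an integer $R$, let $\nu_R$ be the restriction of $\nu$ to $[-RL,RL)^n$.
Since $\nu_R$ is finite, $\Phi(\nu_R*\gamma_t)$ is nonincreasing in $t$.

Fix $t$ and let $R\to\infty$. On the concentric cube of half-width $(R-\lfloor\sqrt R\rfloor)L$,
the difference $\nu_R*\gamma_t-q_t$ and its derivatives tend to $0$ uniformly.
The complement of this cube carries a fraction $o(1)$ of the mass of $\nu_R*\gamma_t$.
By the Cauchy--Schwarz inequality and Lemma~\ref{lm-basic}(1), it contributes $o(R^n)$ to $\Phi(\nu_R*\gamma_t)$. Therefore
\[
(2R)^{-n}\,\Phi(\nu_R*\gamma_t)\longrightarrow\int_{[-L/2,L/2]^n}q_tP[q_t]\,\d x ,
\]
and the right side is nonincreasing in $t$.

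On $[-L/2,L/2]^n$, we have $|x-v|\ge|x|$ for all $v\in L\Z^n$.
So $|\partial^\alpha(q_t-c)|\le Ce^{-|x|^2/(4t)}$ there for $|\alpha|\le2m$, with $C$ independent of $L$.
Since $q_t\ge c$ and $P$ has no constant term, the integrand is bounded by a multiple of $e^{-|x|^2/(4t)}$.
As $L\to\infty$, the integral tends to $\Phi(\gamma_t+c)$ by dominated convergence. \qed

\end{document}
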